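# Kernel Machines With Nonmonotone Missing Data: Which Patterns Allow Double Robustness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A doubly-robust method is valid if either the model for the missing mechanism or the model used for imputation is correct. Such methods are explicit for monotone missing data, but in general they involve an inverse operator with no closed form. We determine when they can be computed from a black-box imputation routine. The answer depends on the *width* $k$ of the missingness patterns, the largest number of patterns no two of which are nested. If the working probability of a complete record is at least $\sigma>(k-2)/(2k-2)$, then a constant number of imputations per record gives a root-$n$ doubly-robust kernel machine, for every convex locally Lipschitz loss and every missing-at-random mechanism. For $k\le2$, every $\sigma>0$ suffices. Below the threshold, every root-$n$ doubly-robust procedure needs $n^{\kappa/2-o(1)}$ imputations in the worst case, for an explicit $\kappa>2$. This exponent is attained when the working mechanism depends only on fully observed variables.

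## 1. Introduction

We study learning from records in which different variables are missing for different subjects. An example is the three-form survey design (Graham et al., 2006). The questionnaire has three optional blocks, and each short form omits one of them. Suppose that some respondents receive the full questionnaire. The analyst can weight these complete records by the design probabilities, but the field work may have departed from the design. The analyst can also fill in the short forms with an imputation program, but the program may be wrong. One would like a method that works whenever either ingredient is right.

Such doubly-robust methods exist in principle for all data missing at random (MAR) with a positive probability of a complete record (Robins et al., 1994; van der Laan and Robins, 2003; Tsiatis, 2006). Their augmentation term is explicit when the patterns are nested. Otherwise it is defined by an integral equation, which is the main obstacle to its use.

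Liu and Goldberg (2018) constructed a doubly-robust kernel machine for missing responses and the quadratic loss. They asked for extensions to other convex losses and to missing covariates, with an augmentation term defined by imputation. Liu and Goldberg (2023) treated classification with a single incomplete pattern. We ask for which families of patterns this program can be carried out.

We first construct the augmentation term by a branching process of imputations. The patterns are split into $k$ nested chains, and each chain is handled exactly by a random walk. With a correct imputer, the process has finite expected size and variance when
$$\sigma>\frac{k-2}{2k-2}.$$
This gives a doubly-robust kernel machine with $O(n)$ imputations in total.

We then prove that this threshold is sharp for every family of patterns. Below it, any procedure needs a power of $n$ imputations per record, and the power diverges as $\sigma\to0$. Yet one imputation per record suffices if we are told which model is correct. Thus the obstruction to inexpensive double robustness is the presence of *three* mutually non-nested patterns. Nonmonotonicity alone is harmless, and the total number of patterns affects only constants.

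Other approaches to nonmonotone data include the following. Chaudhuri and Guilkey (2016) obtained closed forms in particular settings where the mechanism depends on fully observed variables. Sun and Tchetgen Tchetgen (2018) developed weighting estimators. Berrett (2024) approximated the efficient influence function by gradient descent and iterated regression, under smoothness conditions. Xu et al. (2025) gave a closed-form approximation under missingness completely at random. Zou et al. (2026) analyzed nonparametric maximum likelihood. These works do not determine the computational cost of double robustness.

Several of our tools are borrowed. Random-walk solvers for linear equations go back to Forsythe and Leibler (1950); see Andoni et al. (2019) for query bounds. Our equations for combining chains are the backfitting equations of Buja et al. (1989). The walk on one chain is a sampling version of the sign structure of inverse ultrametric matrices (Martínez et al., 1994), and its exponential step is suggested by Brownian drawdowns (Taylor, 1975). The complex-analytic arguments follow the approach to population recovery of Polyanskiy et al. (2017) and De et al. (2017). The lower bound also uses weak Gaussian correlations, as in Aaronson and Ambainis (2015), and the secret-sharing scheme of Ito et al. (1987).

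Section 2 fixes notation. Section 3 defines the kernel machines, and Section 4 states the main results. Examples and discussion follow in Sections 5 and 6. The longer proofs are in the Appendix.

## 2. Preliminaries

A full record $Z=(X,Y)\in[-1,1]^d$ has law $P$. We write $Ph=\int h\,dP$, and $\|\cdot\|_p$ for the $L^p(P)$ norm. The data are independent copies of $(R,Z_R)$, where $R$ is the set of observed coordinates.

Either $R$ is complete, which we denote by the index $0$, or it belongs to a fixed nonempty family $\mathcal R$ of proper subsets of $\{1,\dots,d\}$. A *mechanism* is a family of probabilities $\pi_r(z)$, $r\in\mathcal R\cup\{0\}$, that sum to one, with $\pi_r$ depending only on $z_r$. The data are MAR, meaning that $\Pr(R=r\mid Z)=\pi_r(Z)$ for a mechanism $\pi$.

The *width* $k$ is the largest size of a subfamily of $\mathcal R$ in which no member contains another. By the theorem of Dilworth (1950), $\mathcal R$ can be partitioned into $k$ chains $\mathcal C_1,\dots,\mathcal C_k$, each totally ordered by inclusion.

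The analyst can evaluate a working mechanism $\pi^*$ and can call an *imputer*. Given $r$ and $z_r$, the imputer returns a full record that agrees with $z_r$, drawn independently from a law $G_r(z_r,\cdot)$. Each call is one *imputation*, and there is no other access to $G_r$. Put
$$E_rv(z)=\int v(z')\,G_r(z_r,dz').$$

**Assumption 2.1.** For a known $\sigma\in(0,1)$, we have $\pi_0^*\ge\sigma$ everywhere. At least one of the following holds:

- **(W)** $\pi^*=\pi$.
- **(I)** Each $G_r$ is the conditional law of $Z$ given $Z_r$ under $P$.

The other model may be arbitrarily wrong. In particular, under (W) the laws $G_r$ need not come from any joint distribution.

Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel bounded by one. Let $\mathcal H_\Lambda$ be its ball of radius $\Lambda$. The loss $L(y,t)$ is convex in $t$ and $C_L$-Lipschitz on $[-\Lambda,\Lambda]$, and $L(y,0)$ is bounded. The risk is $R_{L,P}(f)=\mathrm E\,L(Y,f(X))$.

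We put $s=\sigma/(1-\sigma)$. Positive constants $c,C,C_1,\dots$ depend only on $\mathcal R$ and $\sigma$.

## 3. Kernel machines with nonmonotone missing data

### 3.1. Weighted-complete-case and imputed kernel machines

Take $2n$ records, and use the first $n$ to solve two convex problems:
$$f^W\in\arg\min_{f\in\mathcal H_\Lambda}\sum_{i=1}^n\frac{1\{R_i=0\}}{\pi_0^*(Z_i)}L(Y_i,f(X_i)),\qquad
f^I\in\arg\min_{f\in\mathcal H_\Lambda}\sum_{i=1}^nL(Y_i',f(X_i')).$$
Here $(X_i',Y_i')$ is record $i$ after one imputation. The first machine is valid under (W) and the second under (I). The remaining records will be used to choose between them.

### 3.2. Doubly-robust kernel machines

Let $h$ be a bounded function of the full record, such as a loss. Define
$$K_j=\sum_{r\in\mathcal C_j}\pi_r^*E_r,\qquad \mathcal M=\pi_0^*+\sum_{j=1}^kK_j .$$
Under (I), each $K_j$ is self-adjoint and nonnegative on $L^2(P)$, and $\sigma I\le\mathcal M\le I$. In that case we put $g=\mathcal M^{-1}h$.

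Suppose that a randomized routine maps $z_r$ to a number $\widehat H_r$ with mean $H_r(z_r)$. The augmented version of $h$ is
$$\Phi_h=\frac{1\{R=0\}}{\pi_0^*(Z)}\Big\{h(Z)-\sum_{r\in\mathcal R}\pi_r^*(Z)\widehat H_r\Big\}+\sum_{r\in\mathcal R}1\{R=r\}\widehat H_r. \tag{3.1}$$
The next lemma is the classical double-robustness identity.

**Lemma 3.1.** *Let the $\widehat H_r$ be integrable. Under (W), $\mathrm E\Phi_h=Ph$. Under (I),*
$$|\mathrm E\Phi_h-Ph|\le\sigma^{-1}\sum_r\|H_r-E_rg\|_1 .$$

*Proof.* Under (W), $\mathrm E(\Phi_h\mid Z)=h(Z)$. Under (I), every mechanism $\pi'$ satisfies $P(\pi'_0g+\sum_r\pi_r'E_rg)=Pg$. Taking $\pi'=\pi^*$ gives $Ph=Pg$. Taking $\pi'=\pi$ then gives
$$\mathrm E\Phi_h-Ph=\sum_rP\big\{(\pi_r-\pi_0\pi_r^*/\pi_0^*)(H_r-E_rg)\big\}.\qquad\square$$

A wrong imputer could make the routine slow or erratic, so we add a guard. Fix $1\le\eta\le n$ and $B\ge1$, and put $\epsilon=\sqrt{\eta/n}$. The *guarded estimator* $\widehat P h$ is computed from $n$ records as follows.

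1. Replace $\widehat H_r$ by zero if its computation would exceed $B/\epsilon^2$ imputations, or if $|\widehat H_r|>1/\epsilon$.
2. Return the sample mean of $\Phi_h$, provided that the total number of imputations stays within $C_1nB$ and the sample mean of $\Phi_h^2$ is at most $C_1$.
3. Otherwise stop imputing and return the sample mean of $1\{R=0\}h/\pi_0^*$.

**Lemma 3.2.** *Let $|h|\le1$. Suppose that under (I), for every $r$ and for $Z\sim P$,*
$$\|H_r-E_rg\|_1\le C\epsilon,\qquad \mathrm E\widehat H_r^2\le C,\qquad \mathrm E(\text{imputations used by }\widehat H_r)\le B. \tag{3.2}$$
*If $C_1$ is large enough, then under Assumption 2.1, $|\widehat Ph-Ph|\le C_2\epsilon$ with probability at least $1-4e^{-\eta}$.*

Apply the guarded estimator to the last $n$ records, with
$$h(x,y)=\frac{L(y,f^W(x))-L(y,f^I(x))}{2C_L\Lambda}.$$
The doubly-robust kernel machine $f^{DR}$ is $f^W$ if $\widehat Ph\le0$, and is $f^I$ otherwise. It remains to construct routines that satisfy (3.2).

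### 3.3. Estimation of the augmentation term

#### 3.3.1. One chain

Write $\mathcal C_j$ as $r_1\subset\dots\subset r_l$. Let $r_{l+1}$ be the complete pattern, with $E_{r_{l+1}}=I$. Put
$$\Pi_0=0,\qquad \Pi_a(z)=\sum_{b\le a}\pi^*_{r_b}(z),\qquad p_j=\Pi_l .$$
Because the patterns are nested, $\Pi_a$ depends only on $z_{r_a}$.

The *walk on chain $j$* has a state $(z,t)$ with $0\le t\le\Pi_{l+1}(z)$. It repeats two steps.

1. If $t>p_j(z)$, then with probability $\{t-p_j(z)\}/\pi_0^*(z)$ the walk *stops at* $z$. With the remaining probability, $t$ is reset to $p_j(z)$.
2. Put $u=t-\sigma\mathcal E$, where $\mathcal E$ is standard exponential. If $u<0$, the walk *dies*. Otherwise find $a$ with $\Pi_{a-1}(z)\le u<\Pi_a(z)$, replace $z$ by an imputation from $z_{r_a}$, and set $t=u+\sigma$.

The imputation preserves $\Pi_a$, so the new state again satisfies $t\le\Pi_{l+1}(z)\le1$.

For a walk started at $(z,t)$, let $S_j^tv(z)$ be the expected value of $v$ at the stopping record, with value zero on death. Write $S_j$ when $t=p_j(z)$. With $|\cdot|$ denoting length, define
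$$\phi_v(z,t)=\sum_{a=1}^{l+1}\big|[0,t]\cap[\Pi_{a-1}(z),\Pi_a(z))\big|\,E_{r_a}v(z).$$

**Lemma 3.3.** *For any imputer and any starting state, the walk uses at most $\sigma^{-2}$ imputations in expectation. Under (I), for $v\in L^1(P)$,*
$$E_{r_a}\phi_v(\cdot,u+\sigma)=\phi_v(\cdot,u)+\sigma E_{r_a}v\qquad(a\le l,\ \Pi_{a-1}\le u\le\Pi_a), \tag{3.3}$$
$$S_j^t(\pi_0^*v+K_jv)=\phi_v(\cdot,t). \tag{3.4}$$
*In particular, $S_j=K_j(\pi_0^*+K_j)^{-1}$ on $L^2(P)$. For $v\ge0$ and any measurable starting height $t=t(z)$,*
$$P(S_j^tv)\le\sigma^{-1}Pv. \tag{3.5}$$

#### 3.3.2. Several chains

Define $\Psi_j(z,t)$ recursively. Run the walk on chain $j$ from $(z,t)$. If it dies, return zero. If it stops at $z'$, return
$$h(z')-\sum_{i\ne j}\Psi_i\big(z',p_i(z')\big), \tag{3.6}$$
using independent calls. For the pattern $r=r_a\in\mathcal C_j$, impute $z'$ from $z_r$ and put
$$\widehat H_r=\sigma^{-1}\big\{\Psi_j(z',\Pi_{a-1}+\sigma)-\Psi_j(z',\Pi_{a-1})\big\}. \tag{3.7}$$

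With this choice, $\Phi_h$ is a signed weighted sum of values of $h$. The records and weights do not depend on $h$. Taking $h=L(y,f(x))$ therefore gives a single data-dependent loss for all $f$.

## 4. Theoretical results

### 4.1. Thresholds and exponents

Put $\sigma_1=0$, and $\sigma_k=(k-2)/(2k-2)$ for $k\ge2$. For $\sigma<\sigma_k$, define
$$\alpha=\arcsin\sqrt{\frac{(k-1)\sigma}{k-2}}\in(0,\pi/4),\qquad \kappa=\frac{\pi}{2\alpha}>2 .$$
Also put $\kappa_\infty=\pi/(2\arcsin\sqrt\sigma)$.

### 4.2. Theoretical results for the doubly-robust kernel machines

**Theorem 4.1.** *Let $\sigma>\sigma_k$ and $|h|\le1$, and use the routines (3.7). Under (I), they satisfy (3.2) with $H_r=E_rg$ and $B=C$. Consequently,*
$$\mathrm E\Phi_h=Ph,\qquad \mathrm E\Phi_h^2\le C,\qquad \mathrm E(\text{imputations used by }\Phi_h)\le C .$$
*If $k\le2$, these three conclusions also hold under (W), for every imputer.*

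Thus for width at most two, (3.1) is an exactly doubly-robust loss, and no guard is needed. For general width we have the following oracle inequality.

**Theorem 4.2.** *Let Assumption 2.1 hold, let $1\le\eta\le n$, and put $\epsilon=\sqrt{\eta/n}$. The routines can be chosen so that, with probability at least $1-5e^{-\eta}$,*
$$R_{L,P}(f^{DR})\le\inf_{f\in\mathcal H_\Lambda}R_{L,P}(f)+C\,C_L\Lambda\,\epsilon .$$
*The total number of imputations never exceeds:*

- *(a) $Cn$, if $\sigma>\sigma_k$;*
- *(b) $C\eta\,\epsilon^{-\kappa}\log^3(e/\epsilon)$, if $\sigma<\sigma_k$ and $\pi^*$ depends only on coordinates observed in every pattern;*
- *(c) $C\eta\,\epsilon^{-\kappa_\infty}\log^3(e/\epsilon)$, for any $\pi^*$, if $\sigma<1/2$.*

*The same budgets suffice to estimate $Ph$ within $C\epsilon$, with the same probability, for any given $|h|\le1$.*

**Remark 4.1.** The working models may be fitted on an independent sample. Suppose that the law of an observed record has $\chi^2$-divergence at most $b/n$ from that of a pair $(P',\pi')$ satisfying Assumption 2.1. By Cauchy–Schwarz, the oracle inequality for $P'$ then fails with probability at most $(5e^{2b-\eta})^{1/2}$.

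### 4.3. A lower bound for all procedures

An *instance* consists of $P$, $\pi$, $\pi^*$ and an imputer satisfying Assumption 2.1. A procedure may be randomized, may choose its queries adaptively, and may compute without limit between queries.

**Theorem 4.3.** *Let $\mathcal R$ be any family of width $k\ge3$, and let $\sigma<\sigma_k$. Let $\epsilon$ be sufficiently small, and let the sample size be arbitrary. Suppose that a procedure performs one of the following tasks with probability at least $2/3$ on every instance.*

- *(i) It estimates $Ph$ within $\epsilon$, where $h(z)=\prod_i\operatorname{sign}z_i$.*
- *(ii) It returns $f\in\mathcal H_\Lambda$ whose risk under the hinge loss $(1-yt)_+$ is within $\epsilon$ of the minimum over $\mathcal H_\Lambda$. Here the kernel is any universal kernel, and $\Lambda$ exceeds a constant depending on the kernel.*

*Then on some instance its expected number of imputations is at least*
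$$c\,\epsilon^{-\kappa}\{\log(1/\epsilon)\}^{-1-\kappa/2}.$$
*This holds even if $\pi^*$ is constant, the imputer comes from a joint law, and the procedure may condition on every subset of the coordinates.*

Since $\pi^*$ is constant in this bound, it matches Theorem 4.2(b) up to logarithms. Taking $\epsilon$ of order $n^{-1/2}$ gives the classification.

**Corollary 4.1.** *Root-$n$ doubly-robust learning with $O(n)$ imputations is possible if $\sigma>\sigma_k$, and is impossible in general if $\sigma<\sigma_k$. It is possible for every $\sigma>0$ if and only if $\mathcal R$ does not contain three mutually non-nested patterns.*

## 5. Application to common patterns

When every pattern on $d$ variables can occur, Sperner's theorem gives $k=\binom d{\lfloor d/2\rfloor}$. Some thresholds are listed below.

| Patterns | Width | Threshold |
|---|---|---|
| Missing responses, or monotone dropout | 1 | 0 |
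| A covariate block, the response, or both missing | 2 | 0 |
| Three-form design, or all patterns on three variables | 3 | 1/4 |
| All patterns on four variables | 6 | 2/5 |
| All patterns on five variables | 10 | 4/9 |

In the three-form design, a constant number of imputations per respondent suffices if more than a quarter receive the full questionnaire. If one eighth do, then $\kappa=3$, and the worst-case total is $n^{3/2}$ up to logarithms. If one percent do, it is about $n^{5.5}$.

## 6. Conclusion and discussion

The width of the missingness patterns determines when double robustness can be obtained at a constant number of imputations per record. Above the threshold, a branching process supplies the augmentation term. Below it, no procedure achieves this cost.

Two cases remain open. We have not settled the boundary $\sigma=\sigma_k$. Below the threshold, for unrestricted working mechanisms, we have only placed the exponent between $\kappa$ and $\kappa_\infty$; both are of order $\sigma^{-1/2}$. Finally, the lower bound is a worst-case statement about sampling access. It leaves room for faster methods that use the formula of a structured imputation model.

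## Appendix A. Proofs of theoretical results

Under (I), any fixed sequence of imputations preserves $P$. There are countably many such sequences, so the walks almost surely avoid $P$-null sets. We use this without further comment.

### A.1. Proof of Lemma 3.2

After the first step of the guard, $|\Phi_h|\le C/\epsilon$, and one record costs at most $CB/\epsilon^2$ imputations. We use two consequences of Bernstein's inequality.

First, let $\xi_i\in[0,Cn/\eta]$ be independent and identically distributed. Each of the bounds
$$\tfrac12\mathrm E\xi-C'\le\bar\xi\le2\mathrm E\xi+C' \tag{A.1}$$
holds with probability at least $1-e^{-\eta}$. Second, if $\mathrm E\Phi_h^2\le C$, then $|\bar\Phi_h-\mathrm E\Phi_h|\le C'\epsilon$ with probability at least $1-2e^{-\eta}$.

Suppose (I) holds. By Markov's inequality, a routine is replaced by zero with probability at most $C\epsilon^2$. By Cauchy–Schwarz, this changes $H_r$ by at most $C\epsilon$ in $L^1$. Lemma 3.1 gives $|\mathrm E\Phi_h-Ph|\le C\epsilon$. Moreover, $\mathrm E\Phi_h^2\le C$, and the mean cost per record is at most $CB$. Apply (A.1) to $\Phi_h^2$ and to the cost divided by $B$. For large $C_1$, the estimator returns $\bar\Phi_h$ with probability at least $1-2e^{-\eta}$. The second consequence finishes this case.

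Suppose (W) holds. By Hoeffding's inequality, the weighted mean in the third step is within $C\epsilon$ of $Ph$ with probability at least $1-2e^{-\eta}$. Also $\mathrm E\Phi_h=Ph$. If $\mathrm E\Phi_h^2\le2(C_1+C')$, then $\bar\Phi_h$ is accurate as well. Otherwise, (A.1) shows that $\bar\Phi_h$ is returned with probability at most $e^{-\eta}$. $\square$

### A.2. Proof of Lemma 3.3

Let $u=t-\sigma\mathcal E$, and let $\phi$ be Lipschitz with $\phi(0)=0$. Then
$$\mathrm E\big[\{\phi(u)+\sigma\phi'(u)\}1\{u\ge0\}\big]=\int_0^t\frac{d}{du}\big\{e^{(u-t)/\sigma}\phi(u)\big\}\,du=\phi(t). \tag{A.2}$$

Assign height $0$ to a dead walk and height $\Pi_{l+1}(z)$ to a walk stopped at $z$. Step 1 preserves the mean height, so it does not decrease the mean squared height. By (A.2) with $\phi(u)=u^2$, step 2 increases the mean squared height by $\sigma^2$ times the probability of imputing. Heights lie in $[0,1]$, which gives the cost bound. In particular, the walk ends almost surely.

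Now assume (I), and let $\Pi_{a-1}\le u\le\Pi_a$ with $a\le l$. Then
$$\phi_v(\cdot,u+\sigma)-\phi_v(\cdot,u)=\sum_{b\ge a}\ell_bE_{r_b}v,\qquad \ell_b=\big|[u,u+\sigma]\cap[\Pi_{b-1},\Pi_b)\big| .$$
The length $\ell_b$ depends only on $z_{r_b}$, and $\sum_{b\ge a}\ell_b=\sigma$. The tower property gives $E_{r_a}(\ell_bE_{r_b}v)=E_{r_a}(\ell_bv)$. Summing over $b$ proves (3.3).

For bounded $v$, the process $\phi_v(z,t)$ is a bounded martingale along the walk. For step 1, this holds because $\phi_v$ is affine in $t$ on $[\Pi_l,\Pi_{l+1}]$. For step 2, it follows from (3.3) and (A.2). The terminal value is zero on death and $\pi_0^*v+K_jv$ on stopping. This proves (3.4) for bounded $v$. Monotone convergence and linearity extend it to $L^1$.

Since $\phi_v(\cdot,p_j)=K_jv$, and $\pi_0^*+K_j$ is invertible on $L^2$, the formula for $S_j$ follows. Finally, for $v\ge0$, applying (3.4) to $v/\pi_0^*$ gives $S_j^tv\le(\pi_0^*+K_j)(v/\pi_0^*)$. Integrating proves (3.5). $\square$

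### A.3. Proof of Theorem 4.1

Assume (I). On $k$-tuples of functions, define
$$(\mathbf Sy)_j=S_jy_j,\qquad (Jy)_j=\sum_iy_i,\qquad \mathbf A=\mathbf S(J-I).$$
The operator $\mathbf A$ preserves nonnegativity. It is the mean offspring operator of the recursion (3.6). A single function also denotes the tuple all of whose entries equal it.

**Step 1: the recursion is subcritical.** We work in $L^2(dP/\pi_0^*)$, whose norm is equivalent to that of $L^2(P)$. The operators $\widetilde K_jv=K_j(v/\pi_0^*)$ are self-adjoint and nonnegative there. By Jensen's inequality,
$$\Big\langle v,\sum_j\widetilde K_jv\Big\rangle=\sum_rP\big[\pi_r^*\{E_r(v/\pi_0^*)\}^2\big]\le P\Big[\frac{1-\pi_0^*}{\pi_0^*}\cdot\frac{v^2}{\pi_0^*}\Big].$$
Hence $\sum_j\widetilde K_j\le s^{-1}I$. Lemma 3.3 gives $S_j=\widetilde K_j(I+\widetilde K_j)^{-1}$, so $0\le S_j\le(1-\sigma)I$.

We have $S_j(I+S_j)^{-1}=\psi(\widetilde K_j)$, where $\psi(x)=x/(1+2x)$. Bound this increasing concave function by its tangent at $1/(ks)$, and sum over $j$. This gives
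$$\sum_jS_j(I+S_j)^{-1}\le\theta I,\qquad \theta=\frac1{s+2/k}.$$
The condition $\sigma>\sigma_k$ ensures that $\theta<1$.

The left side equals $WW^*$, where $Wy=\sum_jS_j^{1/2}(I+S_j)^{-1/2}y_j$. Therefore $W^*W\le\theta I$, which says that $\mathbf S^{1/2}J\mathbf S^{1/2}\le\theta(I+\mathbf S)$. The self-adjoint operator $\mathbf B=\mathbf S^{1/2}(J-I)\mathbf S^{1/2}$ thus satisfies
$$-(1-\sigma)I\le\mathbf B\le\theta I.$$
For $m\ge1$ we have $\mathbf A^m=\mathbf S^{1/2}\mathbf B^{m-1}\mathbf S^{1/2}(J-I)$. It follows that
$$\|\mathbf A^m\|_{2\to2}\le C\max(\theta,1-\sigma)^m. \tag{A.3}$$

**Step 2: cost and mean.** The expected numbers of walks in the calls $\Psi_j(z,p_j(z))$ form the tuple $\sum_m\mathbf A^m1$. Its $L^2$ norm is at most $C$. So the recursion terminates, and its mean cost is at most $C$ by Lemma 3.3.

The value of a call is bounded in absolute value by its number of walks. Hence the tuple $y$ of mean values lies in $L^2$ and satisfies $y=\mathbf Sh-\mathbf Ay$. By (A.3), this equation has a unique solution. Put
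$$b_j=h-\sum_{i\ne j}K_ig=\pi_0^*g+K_jg.$$
Lemma 3.3 gives $K_jg=S_jb_j$, so the solution is $y_j=K_jg$.

By (3.4), $\mathrm E\Psi_j(z,t)=S_j^tb_j(z)=\phi_g(z,t)$. Applying (3.3) with $u=\Pi_{a-1}$ shows that (3.7) has mean $E_rg$. Its mean cost is at most $C$ by (3.5).

**Step 3: a fourth moment.** We claim that $\|g\|_4\le C$.

If $k\le2$, then $0\le\mathbf A^m1\le1$. So $\|\mathbf A^m1\|_4^2\le\|\mathbf A^m1\|_2$, which decays geometrically. The series $y=\sum_m(-\mathbf A)^m\mathbf Sh$ therefore converges in $L^4$. The claim follows from $\pi_0^*g=h-\sum_jy_j$.

If $k\ge3$, then $\sigma>1/4$. A real random variable $\xi$ with mean $a$ satisfies
$$\mathrm E\xi^4+8a\,\mathrm E\xi^3=\mathrm E(\xi^2+4a\xi-8a^2)^2\ge0 .$$
Apply this conditionally on $Z_r$. For $v\in L^4$ we obtain
$$P(v^3\mathcal Mv)=P(\pi_0^*v^4)+\sum_rP\{\pi_r^*\,E_r(v^3)\,E_rv\}\ge\Big(\sigma-\frac{1-\sigma}8\Big)\|v\|_4^4\ge\frac5{32}\|v\|_4^4 .$$
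Hölder's inequality gives $\|\mathcal Mv\|_4\ge\frac5{32}\|v\|_4$. The same argument applies to every operator on the segment from $I$ to $\mathcal M$. By the method of continuity, $\mathcal M$ is invertible on $L^4$, which proves the claim.

**Step 4: variance.** Replace the recursive calls at depth $m$ by their exact means. Let $v^{(m)}$ be the resulting tuple of variances. Then $v^{(0)}=0$, and the law of total variance gives
$$v^{(m+1)}\le\mathbf Av^{(m)}+\mathbf S(b^2),\qquad b^2=(b_j^2)_j .$$
The recursion is almost surely finite, so the modified calls converge to the original ones. By Fatou's lemma, the variances of $\Psi_j(z,p_j(z))$ are at most $\sum_m\mathbf A^m\mathbf S(b^2)$. This tuple has $L^2$ norm at most $C$, by Step 3 and (A.3). Now (3.5) gives $\mathrm E\widehat H_r^2\le C$. The conclusions for $\Phi_h$ follow from (3.1) and Lemma 3.1.

Finally, let $k\le2$ and let the imputer be arbitrary. The recursion does not branch. Each walk started at height $p_j(z)$ dies immediately with probability at least $e^{-1/\sigma}$. The number of walks therefore has a geometric tail, which bounds both the cost and the second moment. Lemma 3.1 gives unbiasedness under (W). $\square$

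### A.4. Proof of Theorem 4.2

We use the standard Rademacher bound for kernel classes (Bartlett and Mendelson, 2002). For independent and identically distributed records with weights in $[0,1/\sigma]$, the empirical minimizer over $\mathcal H_\Lambda$ has excess weighted risk at most $CC_L\Lambda\sqrt{\eta/n}$, with probability at least $1-e^{-\eta}$.

Under (W), the weighted risk defining $f^W$ is $R_{L,P}$. Under (I), the imputed records defining $f^I$ have law $P$. So one of the two machines satisfies the asserted inequality. By Lemma 3.2, selection loses at most $CC_L\Lambda\epsilon$, provided that (3.2) holds. Theorem 4.1 now proves (a). For (b) and (c), we verify (3.2) with other routines, assuming (I).

**Proof of (b).** Condition on the fully observed coordinates, which no imputation changes. We may then take $\pi^*$ to be constant. It suffices to estimate each $K_jg(z)$ with $L^2$ bias at most $C\epsilon$, variance at most one, and mean cost at most
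$$B=C\epsilon^{2-\kappa}\log^3(e/\epsilon).$$
Indeed, substituting these estimates for the recursive calls in (3.6) gives (3.2), by (3.3)–(3.5).

*Step 1: a self-adjoint system.* Put $w_j=sp_j/\pi_0^*$, so that $\sum_jw_j\le1$. Chains with $w_j=0$ have $K_j=0$ and can be omitted. Diagonalizing the nested projections of one chain gives
$$S_j=\sum_{a\le l}\{\psi_0(p_j-\Pi_{a-1})-\psi_0(p_j-\Pi_a)\}E_{r_a},\qquad\psi_0(x)=\frac{x}{\pi_0^*+x}.$$
Thus $S_j=\frac{w_j}{s+w_j}Q_j$, where $Q_j$ is a known convex combination of the $E_{r_a}$. Consider the system
$$(w_j-\lambda)y_j=Q_j\Big(h-\sum_{i\ne j}w_iy_i\Big). \tag{A.4}$$
At $\lambda=-s$, it is solved by $y_j=K_jg/w_j$.

Give tuples the squared norm $\sum_jw_j\|y_j\|_2^2$, and define
$$(Ty)_j=w_jy_j+Q_j^{1/2}\sum_{i\ne j}w_iQ_i^{1/2}y_i .$$
This operator is self-adjoint. Its quadratic form equals
$$\Big\|\sum_jw_jQ_j^{1/2}y_j\Big\|_2^2+\sum_jw_j^2\langle y_j,(I-Q_j)y_j\rangle\ge0.$$
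The form is also at most $(\sum_jw_j\|y_j\|_2)^2$. Hence $0\le T\le I$.

Let $\mathbf Q=\operatorname{diag}(Q_j)$. For $\lambda\notin[0,1]$, every $L^2$ solution of (A.4) equals
$$y^\lambda=\mathbf Q^{1/2}(T-\lambda)^{-1}\mathbf Q^{1/2}h. \tag{A.5}$$
To see this, apply $T-\lambda$ to the tuple with entries $Q_j^{1/2}(h-\sum_{i\ne j}w_iy_i)/(w_j-\lambda)$.

*Step 2: sampling on a circle.* Let $\beta\ge3$, and let
$$\lambda=\frac1k+\Big(1-\frac1k+\frac1\beta\Big)e^{i\varphi},\qquad \ell_j=w_j+|\lambda-w_j| .$$
Projecting $\lambda-w_j$ on the direction $e^{i\varphi}$ gives
$$\ell_j\ge1+\beta^{-1}+(w_j-1/k)(1-\cos\varphi).$$
The ratio of $w_j$ to the right side is increasing and concave in $w_j$. By Jensen's inequality,
$$\delta:=1-\sum_jw_j/\ell_j\ge\frac1{\beta+1}.$$

Run the following chain, starting with weight one. From $(j,z)$, draw $z'$ from $Q_j$ and multiply the weight by $|w_j-\lambda|/(w_j-\lambda)$. Then:

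- with probability $\delta\ell_j/|w_j-\lambda|$, stop and return the weight times $h(z')/\delta$;
- with probability $(w_i/\ell_i)\ell_j/|w_j-\lambda|$, for $i\ne j$, negate the weight and move to $(i,z')$.

These probabilities sum to one, and the stopping probability is at least $\delta$. Conditioning on the first step shows that the mean output, divided by $\ell_j$, solves (A.4). Also $\ell_j\ge1/3$. We thus have an unbiased estimate of $y_j^\lambda(z)$, bounded by $3(\beta+1)$, with mean cost at most $\beta+1$.

*Step 3: continuation to $-s$.* Define
$$\rho(\lambda)=\frac{k\lambda-1}{k-1},\qquad \mu(\lambda)=\frac{(k-1)\lambda}{k-2+\lambda}=\frac{\rho+1/(k-1)}{1+\rho/(k-1)}. \tag{A.6}$$
The map $\mu$ sends the disk $|\rho|\le1$ onto the unit disk and $[0,1]$ onto itself. Moreover, $\mu(-s)=-\tan^2\alpha$.

On and inside the circle of Step 2, $|\rho|\le1+3/(2\beta)$ and $|d\mu/d\rho|\le16$. Hence $|\mu|\le1+24/\beta$ there. Since cosine is even, the function
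$$F(\lambda)=\cos\Big(\beta\operatorname{artanh}\sqrt{\mu(\lambda)/(1+25/\beta)}\Big)$$
is analytic on a neighborhood of this closed disk. It satisfies $|F|\le e^{\pi\beta/4}$ on the disk, $|F|\le1$ on $[0,1]$, and $F(-s)\ge ce^{\alpha\beta}$. Therefore the analytic function
$$q(\lambda)=\frac{1-F(\lambda)/F(-s)}{s+\lambda}$$
is within $Ce^{-\alpha\beta}$ of $1/(s+\lambda)$ on $[0,1]$. On the circle, $|q|\le Ce^{(\pi/4-\alpha)\beta}$.

Draw $\varphi$ uniformly. Multiply the estimate from Step 2 by $-w_j(\lambda-1/k)q(\lambda)$, and take the real part. By Cauchy's formula and (A.5), the mean is $w_j\{\mathbf Q^{1/2}q(T)\mathbf Q^{1/2}h\}_j$. By the spectral theorem, this is within $Ce^{-\alpha\beta}$ of $K_jg$ in $L^2$.

Averaging $C\beta^2e^{(\pi/2-2\alpha)\beta}$ independent copies makes the variance at most one. The mean cost is at most $C\beta^3e^{(\pi/2-2\alpha)\beta}$. Taking $\beta=3+\alpha^{-1}\log(1/\epsilon)$ proves (b).

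**Proof of (c).** The operator $T=(\mathcal M-\sigma I)/(1-\sigma)$ is a Markov kernel, and one step costs at most one imputation. It is self-adjoint with spectrum in $[0,1]$, and $g=(1-\sigma)^{-1}(s+T)^{-1}h$.

On $|\lambda|=1+1/\beta$, we have $(\lambda-T)^{-1}h=\sum_{m\ge0}\lambda^{-m-1}T^mh$. Draw $m$ with probability proportional to $|\lambda|^{-m}$, and run $m$ steps. This gives an unbiased estimate bounded by $\beta$, with mean cost at most $\beta$.

Repeat Step 3 on this circle, which is centered at zero, with $\mu(\lambda)=\lambda$ and with $\arcsin\sqrt\sigma$ in place of $\alpha$. This estimates $g$. One initial imputation turns it into an estimate of $E_rg$ that satisfies (3.2). $\square$

### A.5. Proof of Theorem 4.3

Choose mutually non-nested $r_1,\dots,r_k\in\mathcal R$. Put $\pi_0^*=\sigma$ and $\pi^*_{r_j}=(1-\sigma)/k$, and give the other patterns probability zero. Note that $s<1-2/k$. Let $\beta$ be large.

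We first construct two hypotheses that are hard to distinguish in an abstract experiment. We then realize that experiment with the given patterns.

**Step 1: a signed measure with small moments.** We claim that there are finitely many $\lambda_l\in(0,1)$ and real $\nu_l$, with $\sum_l|\nu_l|=1$, such that
$$\sum_l\nu_l\lambda_l\ge ce^{-\alpha\beta},\qquad
\sup_{m\ge0}\Big|\sum_l\nu_l\lambda_l(s+\lambda_l)\rho(\lambda_l)^m\Big|\le Ce^{-\pi\beta/4}. \tag{A.7}$$

Use (A.6) to put $\lambda(\zeta)=\mu^{-1}(\tanh^2\zeta)$. Let $\nu$ be the image under this map of the signed measure
$$\frac{\cos(\beta\zeta)\,e^{-\zeta^2}}{s+\lambda(\zeta)}\,d\zeta,\qquad\zeta\in\mathbb R .$$
The total variation of $\nu$ lies between two positive constants. In the two integrals corresponding to (A.7), evenness lets us replace $\cos(\beta\zeta)$ by $e^{i\beta\zeta}$. Move the contour to $\operatorname{Im}\zeta=\pi/4$.

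In the strip crossed, $|\tanh\zeta|\le1$, so $|\rho|\le1$ and $|\lambda|\le1$. The second integrand has no pole, which gives the second bound. The first has one simple pole, at $\zeta=i\alpha$. Its integral is therefore $c_0e^{-\alpha\beta}+O(e^{-\pi\beta/4})$, with $c_0\ne0$ independent of $\beta$. Change the sign of $\nu$ if necessary.

The measure $\nu$ has a density, and the functions $\rho^m$ are equicontinuous on compact subsets of $(0,1)$. Discard sufficiently small neighborhoods of the endpoints, discretize finely, and normalize. This proves the claim.

**Step 2: two hypotheses.** A *type* is a vector $\tau=(\xi_l)_l$, and $\gamma$ is the standard Gaussian law on types. Put
$$A(\tau)=\sum_l\sqrt{|\nu_l|}\,\xi_l,\qquad U(\tau)=\sum_l\operatorname{sign}(\nu_l)\sqrt{|\nu_l|}\,\xi_l .$$
Let $v$ be $U/(2\sqrt\beta)$ clipped to $[-1,1]$. Under $\gamma$, $v$ has mean zero and
$$\mathrm E\big|v-U/(2\sqrt\beta)\big|\le e^{-2\beta}. \tag{A.8}$$

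A *cell* has $k$ vertices, with jointly Gaussian types $\tau_1,\dots,\tau_k$, each of law $\gamma$. Their $l$th entries have pairwise correlation $\rho(\lambda_l)$, independently over $l$. This law is nondegenerate. A bar denotes an average over the cell, so $\mathrm E(\bar\xi_l\mid\tau_j)=\lambda_l\xi_{l,j}$.

The *score* of a cell is $\Sigma=\bar A+\varepsilon$, where $\varepsilon$ is independent standard normal. We have $\operatorname{Var}\Sigma\le2$ and $\operatorname{Cov}(\bar U,\Sigma)=\sum_l\nu_l\lambda_l$. Gaussian regression, (A.7) and (A.8) give
$$\Delta:=\tfrac12\mathrm E(\bar v\operatorname{sign}\Sigma)\ge c_1e^{-\alpha\beta}/\sqrt\beta . \tag{A.9}$$
Also $\Delta\le1/2$. Given the score, draw a *mark* $\chi\in\{\pm1\}$ with mean $\frac12\operatorname{sign}\Sigma-\Delta/4$. Let $\Gamma$ be the joint law of the types and the mark.

A data point is a cell together with a pattern. The two hypotheses are as follows.

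- Under $\mathsf W$, the cell has law $(1+\bar v/2)\Gamma$, and the pattern is drawn from $\pi^*$.
- Under $\mathsf I$, the cell has law $\Gamma$, and the pattern has probabilities
$$\pi_{r_j}=\frac{1-\sigma}k\Big\{1-\frac s2v(\tau_j)\Big\},\qquad\pi_0=\sigma(1+\bar v/2). \tag{A.10}$$

The mean mark is $\Delta/4$ under $\mathsf W$ and $-\Delta/4$ under $\mathsf I$.

In the *forest experiment*, types are never shown. A complete data point reveals the names of its vertices and its mark. A data point with pattern $r_j$ reveals only the name of its $j$th vertex, which we call a *root*.

A query selects a visible vertex, or a new vertex with an independent type of law $\gamma$. It creates a cell containing that vertex, drawn from $\Gamma$ conditionally on the vertex's type. The other $k-1$ vertices are new. Their names and the mark are revealed.

**Step 3: the hypotheses are hard to distinguish.** We show that with $N$ queries and any sample size, the two laws of the procedure's view have total variation distance at most
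$$7Ne^{-2\beta}+C\sqrt{N\beta}\,e^{-\pi\beta/4}. \tag{A.11}$$
We may reveal the scores of queried cells, since marks can be simulated from scores.

The patterns and the complete data cells have the same law under both hypotheses. Given these, the root types are independent. Their density with respect to $\gamma$ is $1+\frac12\mathrm E(\bar v\mid\tau_1=\tau)$ under $\mathsf W$, and $1-\frac s2v(\tau)$ under $\mathsf I$. By (A.8), the difference of these densities is within $e^{-2\beta}$, in $L^1(\gamma)$, of $V/(4\sqrt\beta)$, where
$$V(\tau)=\sum_l\operatorname{sign}(\nu_l)\sqrt{|\nu_l|}\,(s+\lambda_l)\xi_l,\qquad s^2\le\operatorname{Var}_\gamma V\le4 .$$

Let $\tau^\perp$ be the orthogonal projection of $\tau$ onto the hyperplane $V=0$. Under $\gamma$, $V$ is centered and independent of $\tau^\perp$. Thus the two laws of $\tau^\perp$ are within $e^{-2\beta}$ in total variation.

We may draw each root type when the root is first queried, so at most $N$ root types are drawn. Define modified experiments by replacing every root type by $\tau^\perp$. The two modified experiments are within $Ne^{-2\beta}$ of each other.

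Next compare each experiment with its modification. A new vertex has entries $\rho(\lambda_l)\xi_l$ plus Gaussian innovations, where $(\xi_l)$ is the type of the queried vertex. The innovations are independent of the past. If a query is made at depth $m$ below a root of type $(\xi_l)$, its score depends on that root type only through the summand
$$\sum_l\sqrt{|\nu_l|}\,\lambda_l\rho(\lambda_l)^m\xi_l .$$
The modification changes this summand by
$$\frac{V}{\operatorname{Var}_\gamma V}\sum_l\nu_l\lambda_l(s+\lambda_l)\rho(\lambda_l)^m .$$
By (A.7), the change is at most $C|V|e^{-\pi\beta/4}$ in absolute value.

Root densities are at most $3/2$. Hence all the root types drawn satisfy $|V|\le4\sqrt\beta$, except with probability $3Ne^{-2\beta}$. Condition on all the randomness other than the noises $\varepsilon$ of the queried cells. Given any past view, the next score is then normal with variance one in both experiments. The two means differ by at most $C\sqrt\beta e^{-\pi\beta/4}$.

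The chain rule bounds the Kullback–Leibler divergence by $CN\beta e^{-\pi\beta/2}$. Pinsker's inequality and the triangle inequality give (A.11). In particular, for large $\beta$ the distance is at most $1/10$ whenever
$$N\le c\,e^{\pi\beta/2}/\beta. \tag{A.12}$$

**Step 4: encoding cells as records.** Let $\Omega=\{\pm1,\dots,\pm M\}^k$. We call the entries of $\omega\in\Omega$ *shares*, and put $\chi(\omega)=\prod_j\operatorname{sign}\omega_j$. The $j$th *line* through $\omega$ is the pair $(j,\omega_{-j})$. Give all lines independent types of law $\gamma$. Let $\tau(\omega)$ list the types of the $k$ lines through $\omega$.

Let $D$ be the density of $\Gamma$ with respect to $\gamma^k$ times the uniform law on $\{\pm1\}$. It is positive and continuous. Define random laws on $\Omega$ by
$$G(\omega)\propto D(\tau(\omega),\chi(\omega)),\qquad P_{\mathsf W}(\omega)\propto(1+\bar v/2)\,G(\omega),\qquad P_{\mathsf I}=G .$$

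For each $j$, choose a coordinate $i(j)\notin r_j$. Independently of $\omega$, draw $b$ uniformly from the vectors in $\{\pm1\}^d$ with product one. Fix a small $\delta>0$, and encode $(b,\omega)$ as a record $z$:

- $|z_i|\in[1-\delta,1]$ is a fixed injective code for $b$ and the shares $\omega_j$ with $i\notin r_j$;
- $\operatorname{sign}z_i=b_i\prod_{j:\,i(j)=i}\operatorname{sign}\omega_j$.

Then $h(z)=\chi(\omega)$. For any nonempty set $r$, knowing $z_r$ is equivalent to knowing $b$ and the shares $\omega_j$ with $r\not\subseteq r_j$. Since the chosen patterns are non-nested, $z_{r_j}$ is equivalent to $(b,\omega_{-j})$. Thus (A.10) is a MAR mechanism.

Let the imputer use the conditional laws of the encoded $G$. It answers inputs that are not valid codes by a fixed rule, which reveals nothing. For every assignment of types, $P_{\mathsf W}$ with mechanism $\pi^*$ satisfies (W), and $P_{\mathsf I}$ with mechanism (A.10) satisfies (I).

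As $M\to\infty$,
$$P_{\mathsf W}h\to\Delta/4,\qquad P_{\mathsf I}h\to-\Delta/4 \tag{A.13}$$
in probability over the types. Indeed, each quantity is a ratio of averages over $\Omega$ of integrable terms. Two terms are independent unless their points share a line, and such pairs form a vanishing fraction. Truncation and Chebyshev's inequality give (A.13).

**Step 5: these instances simulate the forest experiment.** Fix $\beta$, the sample size, the number $N$ of queries, and the procedure's internal randomness. The vector $b$ is independent of everything else and can be ignored.

A query redraws some set $\mathcal J$ of shares. If $\mathcal J$ is empty, it reveals nothing. We match $\mathcal J=\{j\}$ with a forest query at the line $(j,\omega_{-j})$, which counts as a new vertex if it is not yet visible. We match $|\mathcal J|\ge2$ with a query at a new vertex, that is, with a fresh cell. Data points have $|\mathcal J|=k$.

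In the forest experiment, label each cell by drawing its unspecified shares uniformly, subject to $\chi(\omega)$ being its mark. Identify its vertices with the lines through $\omega$. The visible shares of an incomplete data point are uniform and independent of its types and mark. So the visible labels can be generated from the forest view alone.

Say that a *collision* occurs if a line containing a newly drawn share coincides with an earlier line, or if the procedure queries a hidden line of a data point. Each hidden line contains an unseen share with uniform absolute value. Collisions therefore have probability $O(1/M)$.

Consider a history without collisions. It consists of the patterns, all sampled points including their hidden shares, and the types of all lines through those points. Take counting measure on points and patterns, and $\gamma$ on each listed line. In the labeled forest experiment, the density of the history is the product of the pattern probabilities and
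$$\prod_i(2M)^{-|\mathcal J_i|}D_i .$$
Here $D_i$ is $D$ at the $i$th point, multiplied by $1+\bar v/2$ for data points under $\mathsf W$.

In the actual experiment, averaged over the unlisted types, the density is the same expression multiplied by $\mathrm E\prod_iN_i^{-1}$. The normalizer $N_i$ is the average of the corresponding weight over the $(2M)^{|\mathcal J_i|}$ candidates for point $i$.

All but a fraction $O(1/M)$ of these candidates lie on no listed line, apart from the queried one. Half of all candidates have each mark, and every type has marginal law $\gamma$ under $\Gamma$. The exceptional candidates contribute partial integrals of $D$, which are locally bounded in the listed types. Hence $\mathrm EN_i=1+O(1/M)$, uniformly when the listed types lie in a fixed compact set. By convexity and Jensen's inequality,
$$\mathrm E\prod_iN_i^{-1}\ge\prod_i(\mathrm EN_i)^{-1}=1-O(1/M).$$

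The listed types in the forest experiment are tight, uniformly in $M$ and in the procedure. Indeed, they arise from boundedly many initial types and innovations, with coefficients bounded by one. So the actual density is at least $1-o(1)$ times the forest density, outside a set of arbitrarily small forest probability. The total variation distance between the two experiments therefore tends to zero, uniformly over procedures with $N$ queries.

**Step 6: conclusion.** Choose $\beta$ so that the right side of (A.9) equals $16\epsilon$. By (A.13), with probability tending to one, $P_{\mathsf W}h\ge2\epsilon$ and $P_{\mathsf I}h\le-2\epsilon$. In task (i), the sign of an accurate estimate thus identifies the hypothesis.

For task (ii), put $\varphi(x)=\prod_ix_i$ on $\{\pm1\}^{d-1}$. Universality gives $f_0\in\mathcal H$ that equals $\varphi$ on this finite set. Let $\Lambda\ge\|f_0\|_{\mathcal H}$. Because of $b$, the sign vector of $Z$ is uniform given $h(Z)$. The ball $\mathcal H_\Lambda$ is bounded and equicontinuous. Hence, uniformly on the ball as $\delta\to0$,
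$$R_{L,P}(f)=2^{-d}\sum_{(x,y)\in\{\pm1\}^d}\{1+(Ph)\,y\varphi(x)\}\,(1-yf(x))_++o(1).$$
Let $\bar f$ be the average over $x\in\{\pm1\}^{d-1}$ of $\varphi(x)$ times the value of $f(x)$ clipped to $[-1,1]$. Then $R_{L,P}(f)\ge1-(Ph)\bar f-o(1)$. One of $\pm f_0$ has risk $1-|Ph|+o(1)$. For small $\delta$, excess risk at most $\epsilon$ therefore forces $\bar f$ to have the sign of $Ph$.

Suppose that the procedure has expected cost at most $N_0$ on every instance. Stop it after $20N_0$ imputations. Under each hypothesis, the resulting test is correct with probability at least $2/3-1/20-o(1)$ as $M\to\infty$. If $N=20N_0$ satisfied (A.12), Steps 3 and 5 would bound its average success probability by $0.55+o(1)$, a contradiction. Therefore
$$N_0\ge c\,e^{\pi\beta/2}/\beta\ge c'\epsilon^{-\kappa}\{\log(1/\epsilon)\}^{-1-\kappa/2}.\qquad\square$$
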